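# Ridge estimation of error variance on an arbitrary design: normality and simultaneous optimality

Claude

*Autonomous unpublished manuscript*

## Summary

We study the ridge estimator of error variance of Liu, Zheng and Feng on a fixed design of any dimensions. For independent and identically distributed errors with four moments, under a spectral condition and a nondegenerate variance, the estimator is asymptotically normal about the true value if and only if its bias is negligible. It can then be studentized without knowledge of the error law. Our main result compares ridge estimators with all others through their maximum truncated relative squared error over the balls $\|\beta\|^2\le r\sigma^2$. We construct a one-parameter family of self-tuned ridge-type estimators such that, on every design, any estimator is matched by one member of the family at all radii simultaneously. For normal errors the ratio of the risks is at most $1+o(1)$ wherever the competitor's risk is small but much larger than its risk at $\beta=0$. Given a bound on the kurtosis, the ratio is bounded at every radius. For normal errors and a known radius, we also find the exact asymptotic length of the shortest equal-tailed confidence interval of fixed relative length, whenever that length tends to zero. Ordinary ridge regression attains it within a factor of $6/5$.

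*Some key words*: Adaptive estimation; Fixed design; High dimension; Ridge regression; Variance estimation.

## 1. Introduction

When the number of covariates is comparable to the sample size, least squares leaves few residual degrees of freedom or none, and the error variance has to be estimated from a regularized fit. How accurately this can be done depends on the design and on the size of the signal, and the latter is seldom known.

We work with the linear model
$$Y=X\beta+\varepsilon,\tag{1}$$
where $X$ is an $n\times p$ matrix and the entries of $\varepsilon$ are independent with mean zero and variance $\sigma^2$.

Sun & Zhang (2012) and Fan et al. (2012) estimated $\sigma^2$ for sparse $\beta$. For dense $\beta$, Dicker (2014), Janson et al. (2017), Verzelen & Gassiat (2018) and Kong & Valiant (2018) exploited the distribution of a random design, as did Lu (2026) for linear functionals of $\beta$. Liu et al. (2020) used ridge residuals. Their Theorem 1 gives consistency and asymptotic normality when $p/n$ converges, the covariates have a component structure with a well-conditioned covariance matrix, a trace condition holds and $\eta\|\beta\|^2\to0$, where $\eta$ is the tuning parameter. They estimate the limiting variance only for normal errors. Their theorem does not cover a response-dependent $\eta$, and does not address whether another estimator could do better.

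The closest optimality result known to us is that of Buckley et al. (1988), who found the minimax estimator among nonnegative quadratic forms in a spline model with a known roughness bound. Minimax rates among all estimators have been obtained for Hölder classes (Wang et al., 2008; Shen et al., 2020). For functionals in white noise models, an unknown parameter class is known to cost a logarithmic factor (Lepski, 1990; Efromovich & Low, 1996; Cai & Low, 2005), and sharp constants are available for particular smoothness scales (Tsybakov, 1998; Klemelä, 2006).

This note makes three contributions, none of which requires a model for $X$. Theorem 1 replaces the design assumptions of Liu et al. (2020) by one spectral condition, identifies the exact condition on the bias, and studentizes the estimator for non-normal errors. Theorem 2 and Corollary 1, the main results, determine how risk at $\beta=0$ can be traded against risk on larger balls. They show that one explicit estimator achieves the best trade at all radii at once, with the exact constant for normal errors in the range described in the Summary. Theorem 3 gives the exact constant for interval estimation with normal errors and a known radius. All optimality statements are conditional on the design. The proofs are in the Supplementary Material below.

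## 2. Estimation

Write $\|\cdot\|$ for the Euclidean or operator norm. Let $s_1,\ldots,s_n\ge0$ be the eigenvalues of $G=n^{-1}XX^{\rm T}$. For $0<\eta<\infty$, the residual matrix of ridge regression is $W_\eta=\eta(G+\eta I_n)^{-1}$. Let $V_\eta$ have the same eigenvectors as $G$ and the eigenvalues
$$v_i(\eta)=\min(1,\eta/s_i),$$
where $v_i(\eta)=1$ if $s_i=0$. Capped weights of this kind go back to Buckley et al. (1988). We consider the estimators
$$\hat\sigma^2_\eta=Y^{\rm T}M_\eta Y,\qquad M_\eta=W_\eta/{\rm tr}(W_\eta)\quad\text{or}\quad M_\eta=V_\eta/{\rm tr}(V_\eta),\tag{2}$$
and call these the ordinary and the capped family. The ordinary family is that of Liu et al. (2020). Both extend to $\eta\in[0,\infty]$ by continuity. Thus $M_\infty=I_n/n$, and $\hat\sigma_0^2$ is the least squares estimator when $G$ is singular.

Put
$$d_\eta=1/{\rm tr}(M_\eta^2),\qquad b_\eta=\|X^{\rm T}M_\eta X\|,\qquad B=\beta^{\rm T}X^{\rm T}M_\eta X\beta/\sigma^2.$$
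Here $d_\eta\in[1,n]$ plays the role of the degrees of freedom, and the relative bias $B$ lies between $0$ and $b_\eta\|\beta\|^2/\sigma^2$. Dropping the subscript $\eta$, let
$$H=d^{1/2}M,\qquad \rho=\|H\|,\qquad h=\sum_iH_{ii}^2,\qquad \kappa=E(\varepsilon_1^4)/\sigma^4-3.$$
To estimate $\kappa$, let $F=H^{1/2}$, $g=\sum_{i,j}F_{ij}^4$ and $e=FY/\hat\sigma_\eta$, and define
$$\hat\kappa=\frac1{g+\rho^{1/2}}\Big(\sum_{i=1}^n\frac{\rho e_i^4}{\rho+e_i^4}-3h\Big).\tag{3}$$

The first theorem concerns any sequence of problems in which $p$, $X$, $\beta$ and $\eta$ vary with $n$. It uses the following assumptions.

*Assumption* 1. The design $X$ and the tuning parameter $\eta$ are nonrandom. The errors are identically distributed, with a law that does not depend on $n$.

*Assumption* 2. We have $E(\varepsilon_1^4)<\infty$ and $\liminf(2+\kappa h)>0$.

*Assumption* 3. We have $\rho\to0$.

*Remark* 1. A random design independent of $\varepsilon$ is handled by conditioning, and the conditions on it need only hold in probability. Since $h\le1$, the second part of Assumption 2 is automatic unless the errors have a symmetric two-point law. Assumption 3 holds whenever ${\rm tr}(W_\eta^2)\to\infty$. It cannot be dropped: for normal errors and $\beta=0$, its failure leaves a chi-squared component in a subsequential limit.

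**THEOREM 1.** *Let Assumption 1 hold, and take either family in* (2).

(i) *If $d\to\infty$, then $\hat\sigma_\eta^2\to\sigma^2$ in probability if and only if $B\to0$.*

(ii) *Let Assumptions 2 and 3 also hold, and put*
$$Z_n=\Big(\frac d{2+\kappa h}\Big)^{1/2}\Big(\frac{\hat\sigma^2_\eta}{\sigma^2}-1\Big).$$
*If $d\|MX\beta\|^2\to0$, then $Z_n-B\{d/(2+\kappa h)\}^{1/2}\to N(0,1)$ in law. Moreover, $Z_n\to N(0,1)$ in law if and only if $Bd^{1/2}\to0$.*

(iii) *If Assumptions 2 and 3 hold and $Bd^{1/2}=O(1)$, then $(\hat\kappa-\kappa)h\to0$ in probability. In particular, if $Bd^{1/2}\to0$, then*
$$\frac{d^{1/2}(\hat\sigma_\eta^2-\sigma^2)}{\hat\sigma_\eta^2(2+\hat\kappa h)^{1/2}}\to N(0,1)$$
*in law.*

Parts (i) and (ii) are applications of known limit theory for quadratic forms. Part (iii) is the new part. The idea of correcting the fourth moment of the residuals was used by Guo & Cheng (2022) for least squares with a random design and $p/n\to\tau<1$.

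*Remark* 2. In the model of Liu et al. (2020), suppose that $\tau=\lim p/n<1$ or $\liminf\eta>0$. Then $n/{\rm tr}(W_\eta)=O_{\rm p}(1)$. Hence $\rho=O_{\rm p}(n^{-1/2})$, and both $B$ and $d\|MX\beta\|^2$ are $O_{\rm p}(\eta\|\beta\|^2)$. Their conclusions follow from Theorem 1, with $n\sigma^4(2+\kappa h)/d$ as the finite-sample form of their variance.

If $\tau>1$ and $\eta$ is allowed to vanish, the condition $\eta\|\beta\|^2\to0$ is not sufficient. Take independent $N(0,1)$ entries in $X$, $\|\beta\|=1$ and $\eta=n^{-1/8}$. The off-diagonal entries of $W_\eta$ have sum of squares of order $n\eta^2$, so their trace condition holds. However, $n^{-1}{\rm tr}(G^{-1})\to(\tau-1)^{-1}$, and the projection of $\beta$ on the row space of $X$ has squared length tending to $1/\tau$. Therefore $\hat\sigma_\eta^2\to\sigma^2+1-1/\tau$ in probability.

## 3. Optimality

Let $\Theta(r)=\{(\beta,\sigma):\sigma>0,\ \|\beta\|^2\le r\sigma^2\}$. For an estimator $T$, which may depend on $X$ in any way, define
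$$R(T;r)=\sup_{\Theta(r)}E\big[\min\{1,(T/\sigma^2-1)^2\}\big],$$
where the errors are normal. For $K\ge3$, let $R_K(T;r)$ be the same quantity with the supremum also taken over all independent errors with mean zero, variance $\sigma^2$ and $E(\varepsilon_i^4)\le K\sigma^4$.

The bias of $\hat\sigma_\eta^2$ is never negative. Each such estimator therefore yields an upper confidence bound for $\sigma^2$ that is valid for all $\beta$, and we take the smallest of these bounds. This device is related to the method of Lepski (1990) and to the intersection bounds of Chernozhukov et al. (2013).

Fix a real number $N\in[1,n]$ and a constant $a\ge2$. For $k=0,1,\ldots$, let
$$N_k=N\exp(-k^{1/2}),\qquad \eta_k=\min\{\eta\in[0,\infty]:d_\eta\ge N_k\},\qquad \pi_k=a\Big\{\frac{k^{1/2}+2\log(1+k)}{N_k}\Big\}^{1/2},$$
and define
$$\tilde\sigma_N^2=\min_{k:\,\pi_k\le1/2}\ \frac{\hat\sigma^2_{\eta_k}}{1-\pi_k}.\tag{4}$$
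This estimator does not use $r$, and it requires one eigendecomposition of $G$. Its risk is described by
$$\Psi_N(r)=\min_{\eta\in[0,\infty]}\Big[rb_\eta+2\Big\{\frac{\log_+(N/d_\eta)}{d_\eta}\Big\}^{1/2}\Big],\tag{5}$$
where $\log_+=\max(\log,0)$. In particular, $\Psi_N(0)=0$. Both (4) and (5) refer to a chosen family. Put $\chi=1$ for the capped family and $\chi=6/5$ for the ordinary family.

**THEOREM 2.** *Let $0<\gamma<1$, $A\ge1$ and $K\ge3$. There are constants $C=C(\gamma,A)$ and $C_K$ such that the following hold for all $n$, $p$, $X$, $N\in[1,n]$ and $r\ge0$.*

(i) *If $a=2$, then*
$$R(\tilde\sigma_N^2;r)\le(1+\gamma)\Psi_N(r)^2+C\{N^{-1}+\Psi_N(r)^4\}.$$

(ii) *Every estimator $T$ with $R(T;0)\le A/N$ satisfies*
$$R(T;r)\ge(1-\gamma)\min\{\Psi_N(r)/\chi,\,1/C\}^2-C/N.$$

(iii) *If $a=5K^{1/2}$, then $R_K(\tilde\sigma_N^2;r)\le C_K\{\Psi_N(r)^2+N^{-1}\}$.*

Consider the capped family along any sequence with $\Psi_N(r)\to0$ and $N\Psi_N(r)^2\to\infty$. By (i) and (ii), the smallest risk on $\Theta(r)$ that is compatible with risk $O(1/N)$ at $\beta=0$ is $\{1+o(1)\}\Psi_N(r)^2$. A single estimator attains it for all such $r$. Since every estimator has some risk at $\beta=0$, this leads to an approximate complete class theorem.

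**COROLLARY 1.** *Let $X$ be any design and $T$ any estimator, and put $N=\min\{n,1/R(T;0)\}$. With $a=2$, for every $\gamma>0$ and all $r\ge0$,*
$$R(\tilde\sigma_N^2;r)\le(\chi^2+\gamma)R(T;r)+C_\gamma\{R(T;0)+R(T;r)^2\}.$$
*With $a=5K^{1/2}$, for all $r\ge0$,*
$$R_K(\tilde\sigma_N^2;r)\le C_K'R(T;r).$$
*The constants $C_\gamma$ and $C_K'$ depend only on $\gamma$ and $K$, respectively.*

*Remark* 3. The competitor $T$ may be nonlinear and tailored to the design and to a particular radius. In the second inequality it is assessed only under normal errors, whereas $\tilde\sigma_N^2$ is assessed under the worst errors with kurtosis at most $K$. The choice $N=n$ leaves no tuning parameter, and competes with every estimator that has risk $O(1/n)$ at $\beta=0$.

We next suppose that $r$ is known. For $z>0$, define, using the capped family,
$$\psi(r,z)=\min_{\eta\in[0,\infty]}(rb_\eta+zd_\eta^{-1/2}).$$
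Lemma 1 gives an explicit minimizer $\eta_*$. Fix $\alpha\in(0,1/2)$, and let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. Let $L_\alpha(r)$ be the infimum of those $L\ge0$ for which some statistic $T$ satisfies
$${\rm pr}(\sigma^2<T)\le\alpha,\qquad {\rm pr}\{\sigma^2>(1+L)T\}\le\alpha$$
throughout $\Theta(r)$ under normal errors.

**THEOREM 3.** *Along any sequence of designs and radii for which $\psi=\psi(r,2^{3/2}z_\alpha)\to0$, we have $L_\alpha(r)/\psi\to1$. This length is attained asymptotically by an interval based on the capped estimator at $\eta_*$. An interval based on the ordinary estimator at $2\eta_*/3$ has $L\le\{6/5+o(1)\}\psi$.*

Theorem 3 is an analogue for $\sigma^2$ of the results of Donoho (1994) and Armstrong & Kolesár (2018) on linear functionals.

*Remark* 4. Whether ignorance of $r$ affects the rate depends on the design. Let $s_i=(i/n)^2$ and fix $r>0$. For the capped family with $\eta=(k/n)^2$ and $1\ll k\ll n$, we have $b_\eta\sim k/(2n)$ and $d_\eta\sim3k$. Hence
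$$L_\alpha(r)\sim\Big(\frac{9rz_\alpha^2}n\Big)^{1/3},\qquad \Psi_n(r)\sim\Big(\frac{3r\log n}{2n}\Big)^{1/3}.$$
For the normal design of Remark 2, on the other hand, $b_0\to\tau-1$ and $n/d_0=O_{\rm p}(1)$. Both $\psi(r,z)$, for fixed $z$, and $\Psi_n(r)$ then equal $\{\tau-1+o_{\rm p}(1)\}r+O_{\rm p}(n^{-1/2})$. On such designs no estimator is conditionally root-$n$ consistent over $\Theta(r)$ unless $r=O(n^{-1/2})$.

## 4. Discussion

The risks above depend on $X$ only through $XX^{\rm T}$. The results therefore apply equally to ellipsoidal constraints on $\beta$ and to kernel ridge regression over balls of the associated Hilbert space.

Three limitations should be noted. First, the lower bounds are conditional on $X$, so they do not exclude faster rates for procedures that average over a random design, such as that of Dicker (2014). Second, the exact constants are proved for normal errors only. For other errors, Corollary 1 loses a constant factor and requires a bound on the kurtosis. Third, Theorem 1 concerns a tuning parameter chosen from the design, and we do not claim that (4) is asymptotically normal.

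## Supplementary material

By scaling, we take $\sigma=1$ when studying a given estimator. With $\mu=X\beta$,
$$\hat\sigma_\eta^2-1=B+U+Q,\qquad U=2\mu^{\rm T}M\varepsilon,\quad Q=\varepsilon^{\rm T}M\varepsilon-1.$$
Here $\rho\le1$, and
$$E(U^2)=4\|M\mu\|^2\le4B\rho d^{-1/2},\qquad E(Q^2)=\frac2d+\sum_i\{E(\varepsilon_i^4)-3\}M_{ii}^2.\tag{S1}$$

### S1. Proof of Theorem 1

*Part* (i). The off-diagonal part of $Q$ has variance at most $2/d$. Truncation at any level $t$ gives
$$E\Big|\sum_iM_{ii}(\varepsilon_i^2-1)\Big|\le t^2d^{-1/2}+2E\{\varepsilon_1^21(|\varepsilon_1|>t)\}.$$
Thus $Q=o_{\rm p}(1)$. By (S1), $\hat\sigma_\eta^2-1=B+o_{\rm p}(1+B)$, which proves the claim.

*Part* (ii). We use the following central limit theorem (de Jong, 1987; Bhansali et al., 2007). Let the $\varepsilon_i$ be independent and identically distributed with mean zero and a finite fourth moment. Let $H_n$ be symmetric with ${\rm tr}(H_n^2)=1$ and $\|H_n\|\to0$, and let ${\rm var}(\varepsilon^{\rm T}H_n\varepsilon)$ be bounded away from zero. Then $\varepsilon^{\rm T}H_n\varepsilon$, after standardization, tends in law to $N(0,1)$.

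It follows that $\{d/(2+\kappa h)\}^{1/2}Q\to N(0,1)$. The first claim follows because $E(dU^2)=4d\|M\mu\|^2$. The second follows because (S1) gives $d^{1/2}U=o_{\rm p}(1+Bd^{1/2})$.

*Part* (iii). Let $\phi(x)=\rho x^4/(\rho+x^4)$. Differentiation gives, with an absolute constant $C$,
$$|\phi'(x)|\le4|x|^3,\qquad \phi'(x)^2\le C\rho^{1/2}x^4,\qquad |\phi''(x)|\le C\rho^{1/2}.$$
In the rest of this proof $C$ may depend on the error law. Put $\xi=F\varepsilon$ and $S(\varepsilon)=\sum_i\phi(\xi_i)$. We have $\sum_jF_{ij}^2=H_{ii}\le\rho$, $g\le h\le1$ and $\sum_iE(\xi_i^4)=3h+\kappa g$.

We first find the mean of $S$. Put $t=\rho^{-1/8}$. Let $\varepsilon_j'$ be $\varepsilon_j1(|\varepsilon_j|\le t)$ minus its mean, and let $\varepsilon''=\varepsilon-\varepsilon'$. Then
$$E(\varepsilon_j'^{\,8})\le Ct^4,\qquad E(\varepsilon_j''^{\,2})\le Ct^{-2},\qquad E(\varepsilon_j''^{\,4})\to0.$$
The function $\bar\phi(x)=x^4-\phi(x)=x^8/(\rho+x^4)$ increases with $|x|$, so $\bar\phi(x+y)\le256x^8/\rho+16y^4$. The Marcinkiewicz–Zygmund and Minkowski inequalities give $E\{(F\varepsilon')_i^8\}\le Ct^4H_{ii}^4$. Therefore
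$$0\le\sum_iE\{\bar\phi(\xi_i)\}\le Ct^4\rho+Ct^{-4}+16gE(\varepsilon_1''^{\,4}),$$
and $E(S)=3h+\kappa g+O(\rho^{1/2})+o(g)$.

For the variance, let $\varepsilon^{(j)}$ be $\varepsilon$ with its $j$th entry set to zero. Since $|\partial_j^2S|\le C\rho^{1/2}H_{jj}$,
$$|S(\varepsilon)-S(\varepsilon^{(j)})-\varepsilon_j\partial_jS(\varepsilon^{(j)})|\le C\rho^{1/2}H_{jj}\varepsilon_j^2,\qquad |\partial_jS(\varepsilon)-\partial_jS(\varepsilon^{(j)})|\le C\rho^{1/2}H_{jj}|\varepsilon_j|.$$
The Efron–Stein inequality and the independence of $\varepsilon_j$ and $\varepsilon^{(j)}$ yield
$${\rm var}(S)\le CE\|\nabla S\|^2+C\rho h\le C\rho\sum_iE\{\phi'(\xi_i)^2\}+C\rho\le C\rho.$$

We now restore the signal and the scale. The vector $m=F\mu$ has $\|m\|^2=Bd^{1/2}=O(1)$. Since $E|\xi_i|^3\le CH_{ii}^{3/2}$,
$$E\sum_i|\phi(\xi_i+m_i)-\phi(\xi_i)|\le C\sum_iH_{ii}^{3/2}|m_i|+C\rho^{1/2}\|m\|^2=O(\rho^{1/2}).$$
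As $\|M\|\ge{\rm tr}(M^2)$, we have $d^{-1/2}\le\rho$, and so $\hat\sigma_\eta^2=1+O_{\rm p}(\rho)$ by (S1). For $c>0$, the ratio $\phi(cx)/\phi(x)$ lies between $1$ and $c^4$. Combining these facts gives
$$\sum_i\phi(e_i)=3h+\kappa g+O_{\rm p}(\rho^{1/2})+o(g),\qquad \hat\kappa-\kappa=\frac{O_{\rm p}(\rho^{1/2})+o(g)}{g+\rho^{1/2}}.$$

Hölder's inequality in the spectral decomposition of $F$ gives $H_{ii}\le F_{ii}^{2/3}\{(H^2)_{ii}\}^{1/3}$. A second application gives $h\le(\sum_iF_{ii}^4)^{1/3}\{{\rm tr}(H^2)\}^{2/3}\le g^{1/3}$. Finally, $g+\rho^{1/2}\ge g^{1/3}\rho^{1/3}$. Hence $(\hat\kappa-\kappa)h=O_{\rm p}(\rho^{1/6})+o(1)$. The studentized limit follows from (ii). $\square$

### S2. Auxiliary lemmas

Let $v(\eta)$ be the vector with entries $v_i(\eta)$, where $v_i(0)=1(s_i=0)$. Define
$$f(\eta)=\sum_{i:\,s_i>0}\frac{1-v_i(\eta)}{ns_i},\qquad \eta_*=\min\{\eta\ge0:zf(\eta)\le r\|v(\eta)\|\}.$$
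The minimum exists because $f$ and $v$ are continuous and $f$ vanishes for $\eta\ge\max_is_i$. Write $v=v(\eta_*)$. This vector is nonzero, since $\eta_*=0$ is possible only if $G$ is singular.

**LEMMA 1.** *We have $\psi(r,z)=z/\|v\|$ and $\psi(r,z)f(\eta_*)\le r$, and the minimum defining $\psi$ is attained at $\eta_*$. For the ordinary family at $\eta=2\eta_*/3$,*
$$rb_\eta+zd_\eta^{-1/2}\le(6/5)\psi(r,z).$$

*Proof.* Put $\delta=z/\|v\|$. Then $\delta f(\eta_*)\le r$, with equality if $\eta_*>0$. Since $n\eta f(\eta)=\sum_iv_i(\eta)\{1-v_i(\eta)\}$, in all cases
$$nr\eta_*=\delta\sum_iv_i(1-v_i).\tag{S2}$$
If $m_i$ are the eigenvalues of any $M_\eta$, then $b_\eta=n\max_im_is_i$, so
$$\delta=\delta\sum_im_iv_i+\delta\sum_im_i(1-v_i)\le zd_\eta^{-1/2}+rb_\eta.$$
For the capped family at $\eta_*$, the right-hand side is at most $(z\|v\|+nr\eta_*)/\sum_iv_i$, which equals $\delta$ by (S2). This proves the first sentence.

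The two families coincide at $\eta=0$, so assume that $\eta_*>0$. Let $w_i=2\eta_*/(3s_i+2\eta_*)$. By (S2), the quantity to be bounded is at most
$$\frac{\delta}{\sum_iw_i}\Big\{\frac23\sum_iv_i(1-v_i)+\|v\|\,\|w\|\Big\}\le\frac{\delta}{\sum_iw_i}\sum_i\Big\{\frac23v_i(1-v_i)+\frac5{18}v_i^2+\frac9{10}w_i^2\Big\}.$$
It suffices to show that the $i$th summand, divided by $w_i$, is at most $6/5$.

If $s_i\le\eta_*$, then $v_i=1$ and $w_i\in[2/5,1]$, so the ratio is $5/(18w_i)+9w_i/10\le53/45$. Otherwise $w_i=2v_i/(3+2v_i)$. With $y=5(3+2v_i)/18\in[5/6,25/18]$, the ratio is then
$$(1-v_i)\Big(1+\frac{2v_i}3\Big)+\frac{v_i}2\Big(y+\frac1y\Big)\le1+\frac{13v_i}{18}-\frac{2v_i^2}3<\frac65.\qquad\square$$

The next lemma hides part of the error variance in a random signal. This is a familiar device (Wang et al., 2008), and the shape of the prior resembles that used in signal detection by Ermakov (1990). Let $P_0$ be the law $N(0,I_n)$ of $Y$ when $\beta=0$ and $\sigma=1$.

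**LEMMA 2.** *Let $0<\omega<1$ and $0<\delta\le\min\{\omega\psi(r,z),(1-\omega)/2\}$. Take normal errors with $\sigma^2=1-\delta$. There is a prior on $\beta$ under which $(\beta,\sigma)\notin\Theta(r)$ has probability at most $8\delta/(1-\omega)^2$, and the marginal law $P_1$ of $Y$ has the following property. Under $P_1$, the variable $\Lambda=\log({\rm d}P_1/{\rm d}P_0)$ is distributed as*
$$-\frac12\sum_i\{\log(1-u_i)+u_i\zeta_i^2\},\qquad 0\le u_i\le\delta,\quad\sum_iu_i^2\le\omega^2z^2+\delta,\tag{S3}$$
*where the $u_i$ are constants and the $\zeta_i$ are independent $N(0,1)$ variables.*

*Proof.* Put $t_i=\delta(1-v_i)/(ns_i)$ if $s_i>0$, and $t_i=0$ otherwise. Lemma 1 gives $\sum_it_i\le\omega r$ and $\delta\|v\|\le\omega z$. Reset to zero every $t_i$ that exceeds $\delta r$; there are at most $1/\delta$ of these.

Give $\beta$ independent $N(0,t_i)$ coordinates along the corresponding right singular vectors of $X$, and no other component. Then $\|\beta\|^2$ has mean at most $\omega r$ and variance at most $2\delta r^2$. Chebyshev's inequality gives the stated probability if $r>0$, and $\beta=0$ if $r=0$.

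In the eigenbasis of $G$, the coordinates of $Y$ are independent $N(0,1-u_i)$ variables with $u_i=\delta-ns_it_i$. Here $u_i=\delta$ at the reset indices and $u_i=\delta v_i$ elsewhere. This gives (S3). $\square$

The last lemma is a tool for the upper bounds. It is an instance of the principle that lower tails of nonnegative quantities need few moments; see Oliveira (2016).

**LEMMA 3.** *For every $\beta$, $\eta$ and $t\ge0$,*
$${\rm pr}(\hat\sigma_\eta^2\le1-t)\le\exp(-t^2d_\eta/a^2).$$
*Here $a=2$ for normal errors, and $a=5K^{1/2}$ if $E(\varepsilon_i^4)\le K$ for all $i$, with $K\ge3$.*

*Proof.* Let $\theta>0$. For normal errors,
$$E\exp(-\theta Y^{\rm T}MY)\le\det(I_n+2\theta M)^{-1/2}\le\exp(-\theta+\theta^2/d),$$
and Chernoff's bound applies.

In general, let $\varphi_j$ be the characteristic function of $\varepsilon_j$. Applying $\cos x\le1-x^2/2+x^4/24$ to the symmetrized variable gives $|\varphi_j(x)|^2\le1-x^2+Kx^4/6$. Since also $|\varphi_j|\le1$,
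$$|\varphi_j(x)|\le\exp[\{q(x)^2-x^2\}/2],\qquad q(x)=\min\{|x|,(K/6)^{1/2}x^2\}.$$
Let $M'$ be $M$ with its eigenvalues capped at $1/(32\theta)$. Take $\xi\sim N(0,2\theta M')$ independent of $\varepsilon$, and put $J^2=\sum_jq(\xi_j)^2$. Then
$$E\exp(-\theta Y^{\rm T}MY)\le E\exp(-\theta Y^{\rm T}M'Y)=E\exp({\rm i}\xi^{\rm T}Y)\le\{E\exp(-\|\xi\|^2)\,E\exp(J^2)\}^{1/2}.$$
The first expectation on the right is at most $\exp\{-2\theta\,{\rm tr}(M')+4\theta^2/d\}$.

For the second we use the inequality of Aida et al. (1994): if $J$ is an $l$-Lipschitz function of a standard normal vector and $2l^2<1$, then $E\exp(J^2)\le\exp\{E(J^2)/(1-2l^2)\}$. Since $q$ is $2$-Lipschitz, we may take $l^2=8\theta\|M'\|\le1/4$. Also $E(J^2)\le2K\theta^2/d$.

Finally, $(x-c)_+\le x^2/(4c)$ gives ${\rm tr}(M')\ge1-8\theta/d$. Hence
$$E\exp(-\theta Y^{\rm T}MY)\le\exp\{-\theta+(10+2K)\theta^2/d\}.$$
Chernoff's bound completes the proof, since $40+8K\le25K$. $\square$

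### S3. Proofs of Theorem 2 and Corollary 1

*Parts* (i) *and* (iii). Take $K=3$ for normal errors, and write $T_k=\hat\sigma^2_{\eta_k}$. Since $d_{\eta_k}\ge N_k$, Lemma 3 gives
$$E\{(1-\pi_k-T_k)_+^2\}\le\int_0^\infty2t\exp\{-(\pi_k^2+t^2)N_k/a^2\}\,{\rm d}t=\frac{a^2}{N(1+k)^2}.$$
For every $\beta$, therefore,
$$E\{(1-\tilde\sigma_N^2)_+^2\}\le4\sum_{k\ge0}\frac{a^2}{N(1+k)^2}\le\frac{7a^2}N.\tag{S4}$$

To control overestimation, note that $b_\eta$ is nondecreasing in $\eta$. Indeed, with $s=\max_is_i$, it equals
$$ns\Big/\sum_i\frac{s+\eta}{s_i+\eta}\qquad\text{or}\qquad ns\Big/\sum_i\frac{\max(s,\eta)}{\max(s_i,\eta)}$$
in the ordinary and capped families, respectively. Let $\eta$ attain (5), and put $\ell=\log_+(N/d_\eta)$ and $k=\lceil\ell^2\rceil$. Then $N_k\le d_\eta$, so $\eta_k\le\eta$, and the bias of $T_k$ is at most $rb_\eta$ on $\Theta(r)$.

Fix $\gamma'\in(0,1)$. By (S1) and Minkowski's inequality,
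$$x:=\pi_k+[E\{(T_k-1)^2\}]^{1/2}\le(1+\gamma')rb_\eta+\pi_k+(1/\gamma'+K^{1/2})N_k^{-1/2}.$$
When $\ell>0$, we have $0\le k^{1/2}-\ell\le1/(2\ell)$. The sum of the last two terms is thus at most $(1+\gamma')a(\ell/d_\eta)^{1/2}$ once $\ell$ exceeds a constant depending only on $\gamma'$ and $K$. For smaller $\ell$ the index $k$ is bounded, and that sum is at most $C'N^{-1/2}$, where $C'=C'(\gamma',K)$. In both cases
$$x\le(1+\gamma')(a/2)\Psi_N(r)+C'N^{-1/2}.\tag{S5}$$

If $\pi_k\le1/2$, then $\tilde\sigma_N^2-1\le(T_k-1+\pi_k)/(1-\pi_k)$, so $E\{(\tilde\sigma_N^2-1)_+^2\}\le x^2(1+2x)^2$. If $\pi_k>1/2$, then $x^2(1+2x)^2$ exceeds one and so bounds the truncated loss. By (S4), the risk is at most
$$7a^2/N+x^2(1+2x)^2.$$
Now $x^2(1+2x)^2\le(1+\gamma')x^2+4(1+1/\gamma')x^4$. Inserting (S5) with $a=2$ and a small $\gamma'$ proves (i). Part (iii) follows in the same way when $\Psi_N(r)\le1$, and is trivial otherwise.

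*Part* (ii). The change of measure below is a sharp form of the constrained risk argument of Brown & Low (1996); compare Tsybakov (1998).

Fix $\omega\in(0,1)$ with $\omega^4>1-\gamma$, and put $\Delta=\min\{\Psi_N(r)/\chi,1/C\}$. The claim is trivial if $N\Delta^2\le C$. Otherwise put $\lambda=\log(2N\Delta^2)$ and $z=2\lambda^{1/2}$. By choosing $C$ large we can make $\Delta$ and $1/\lambda$ as small as we wish; in particular, $z\ge1$.

We first show that $\psi(r,z)\ge\Delta$. Take any $\eta$ in the chosen family. If $d_\eta\le(\chi\Delta)^{-2}$, then $zd_\eta^{-1/2}\ge\chi\Delta$. Otherwise $\log_+(N/d_\eta)\le\lambda$, because $\chi^2\le2$, and so
$$rb_\eta+zd_\eta^{-1/2}\ge\Psi_N(r)\ge\chi\Delta.$$
By Lemma 1, the minimum of $rb_\eta+zd_\eta^{-1/2}$ over the family is at most $\chi\psi(r,z)$. Hence $\psi(r,z)\ge\Delta$.

Apply Lemma 2 with $\delta=\omega\Delta$. By (S3), the mean and variance of $\Lambda$ under $P_1$ satisfy
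$$E_1(\Lambda)\le\frac{\sum_iu_i^2}{4(1-\delta)}\le\frac{\omega^2\lambda+\delta/4}{1-\delta},\qquad {\rm var}_1(\Lambda)=\frac12\sum_iu_i^2\le2\lambda+1.$$
For large $C$ the mean is at most $(\omega+\omega^2)\lambda/2$. Chebyshev's inequality then gives $P_1(\Lambda>\omega\lambda)\le C_\omega/\lambda$, where $C_\omega$ depends only on $\omega$.

Let $\mathcal E=\{T<1-(1-\omega)\delta\}$. The bound on $R(T;0)$ and Markov's inequality give
$$P_0(\mathcal E)\le\frac A{N(1-\omega)^2\delta^2}=\frac{2A\exp(-\lambda)}{\omega^2(1-\omega)^2}.$$
Therefore $P_1(\mathcal E)\le\exp(\omega\lambda)P_0(\mathcal E)+C_\omega/\lambda$, which is arbitrarily small for large $C$.

Outside $\mathcal E$, we have $T/(1-\delta)-1\ge\omega\delta$. Averaging the loss over the part of the prior that lies in $\Theta(r)$ gives
$$R(T;r)\ge\omega^4\Delta^2\Big\{1-P_1(\mathcal E)-\frac{8\delta}{(1-\omega)^2}\Big\}\ge(1-\gamma)\Delta^2$$
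when $C$ is large enough. $\square$

*Proof of Corollary* 1. At $\beta=0$, the laws with $\sigma^2=1$ and $\sigma^2=1+n^{-1/2}$ have Kullback–Leibler divergence at most $1/4$. Le Cam's two-point bound gives $R(T;0)\ge c/n$ for an absolute $c\in(0,1)$. Hence
$$R(T;0)\le1/N\le R(T;0)/c\le R(T;r)/c.$$
Apply Theorem 2 with $A=1$ and a small $\gamma'$ in place of $\gamma$.

If $\Psi_N(r)\le\chi/C$, then part (ii) gives $\Psi_N(r)^2\le\chi^2\{R(T;r)+C/N\}/(1-\gamma')$. Substituting this into parts (i) and (iii) proves both inequalities.

Otherwise, part (ii) bounds $R(T;r)+1/N$ below by a positive constant. The same is then true of $R(T;r)^2+R(T;0)$ and of $R(T;r)$. Both inequalities follow because the loss is at most one. $\square$

### S4. Proof of Theorem 3

Put $z=2^{3/2}z_\alpha$. For the upper bounds, take either of the two stated estimators and let $D=rb+zd^{-1/2}$. By Lemma 1, $D\le\chi\psi$ and $\|v\|=z/\psi\to\infty$. Before normalization, the eigenvalues of either matrix lie between $2v_i/5$ and $1$. Thus $\rho\to0$, and $(d/2)^{1/2}Q\to N(0,1)$ as in §S1. By (S1), $E(U^2)\le4\rho D^2/z=o(D^2)$ uniformly on $\Theta(r)$.

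For a fixed $\gamma>0$, consider the interval
$$\Big[\frac{\hat\sigma_\eta^2}{1+rb+z_\alpha(2/d)^{1/2}+\gamma D},\ \frac{\hat\sigma_\eta^2}{1-z_\alpha(2/d)^{1/2}-\gamma D}\Big].$$
We have $0\le B\le rb$ and $D/2\ge z_\alpha(2/d)^{1/2}$. Each of the two error probabilities is therefore at most $\Phi\{-(1+\gamma)z_\alpha\}+o(1)$ uniformly on $\Theta(r)$, where $\Phi$ is the standard normal distribution function. This is eventually less than $\alpha$. The ratio of the endpoints is $1+\{1+2\gamma+o(1)\}D$. Letting $\gamma$ decrease to zero slowly proves both upper bounds.

For the lower bound, fix $\omega\in(0,1)$ and put $\delta=\omega\psi$. Suppose that, along a subsequence, some $T$ is valid with $L\le\delta$. Apply Lemma 2. Under $P_1$ the variance is $1-\delta$, so $P_1(T>1-\delta)\le\alpha+o(1)$. The event $T\le1-\delta$ implies $(1+L)T<1$, so $P_0(T\le1-\delta)\le\alpha$.

Along a further subsequence, $\sum_iu_i^2/2\to\nu^2$ with $0\le\nu\le2\omega z_\alpha$. Since $\max_iu_i\to0$, (S3) and Lyapunov's theorem show that $\Lambda\to N(\nu^2/2,\nu^2)$ in law under $P_1$. The sum of the two error probabilities of any test of $P_0$ against $P_1$ is at least
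$$E_1[\min\{1,\exp(-\Lambda)\}]\to2\Phi(-\nu/2)\ge2\Phi(-\omega z_\alpha)>2\alpha.$$
This is a contradiction. Hence $\liminf L_\alpha(r)/\psi\ge\omega$ for every $\omega<1$. $\square$
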